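# Uniqueness and optimal estimation of the conditional high risk point for first passage times of one-dimensional diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimates of the time at which a conditional hazard is largest rest on the assumption that this maximum exists, is unique and is non-degenerate. We settle these three questions when the lifetime is the first passage time of an arbitrary time-homogeneous one-dimensional diffusion, without interior killing, started from a fixed state. The hazard either increases strictly or has a single, non-degenerate maximum. When failure is certain and the spectrum is discrete, a maximum occurs exactly when the starting state lies strictly between the failure threshold and the node of the second eigenfunction. We give the criterion for every spectrum.

We then estimate a finite high risk point from independent data with a functional covariate, the conditional distribution function being Hölder at the curve of interest. We find the exact local minimax rate, and prove asymptotic normality under undersmoothing. Without a covariate the rate is $(\log n)^{3/2}/\sqrt n$, and we determine the sharp constant.

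## 1 Introduction

Let $X$ be a waiting time, such as the time between two large earthquakes on a fault, and let $Z$ be a curve describing the system. The high risk point $\theta(z)$ is the time at which the hazard of $X$ given $Z=z$ is largest.

Quintela-del-Río (2006) estimated this point without covariates. Ferraty, Rabhi and Vieu (2008) and Quintela-del-Río (2008) studied hazard estimation with a functional covariate. Rabhi, Keddani and Hammou (2015) considered the maximizer of a kernel estimate of the conditional hazard. They gave a normal limit and the rate

$$h_K^{b_1}+h_H^{b_2}+\sqrt{\frac{\log n}{n h_H^3\,\phi_z(h_K)}},\tag{1}$$

where $h_K$ and $h_H$ are bandwidths and $\phi_z$ is the small ball probability of $Z$. They assume that the hazard is smooth and has a unique maximum, with negative second derivative. This leaves two questions. When does a failure mechanism produce such a point? How precisely can the point then be located?

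### Hazard and first passage

A standard description of failure is that an unobserved state, such as stress, moves randomly until it reaches a threshold. The Brownian passage time model of earthquake recurrence (Matthews, Ellsworth and Reasenberg, 2002) is the case of constant drift and variance. We allow any one-dimensional diffusion.

The *density* of such a passage time is well understood. Rösler (1980) proved that it is unimodal, Yamazato (1990) factorized it, and Jedidi and Simon (2015) proved that it is bell-shaped. A unimodal density can, however, have a hazard with many peaks.

To our knowledge, the shape of the *hazard* was known only in special cases. These include explicit families such as the inverse Gaussian (Chhikara and Folks, 1977), and the two extreme starting states, for which it is monotone (Keilson, 1971). Aalen (1995) and Aalen and Gjessing (2001) argued that a start near the threshold, compared with the quasi-stationary distribution, gives a hazard that peaks, while a distant start gives an increasing one. Crossman (2009) showed by examples that this comparison is more delicate than it appears.

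We prove that there is never more than one peak, and that a peak is always non-degenerate (Theorem 1). We also find the exact boundary between the two shapes (Theorem 2). It is given by the second point of the spectrum, whereas the quasi-stationary distribution corresponds to the first.

The same structure reduces the cost of smoothing in time from the power $h_H^{-3}$ in (1) to a logarithm. No regularity of the coefficients is needed. Under a Hölder condition in the covariate, we obtain a rate and a normal limit for a finite high risk point (Theorems 3 and 4). We then find the best possible variance without covariate (Theorem 5), and the local minimax rate for any law of $Z$ that charges every ball around $z$ (Theorem 6).

Three ingredients come from earlier work:

- Our starting point is Yamazato's factorization, as in Jedidi and Simon (2015).
- Reading the shape of a hazard from a first order differential equation goes back to Glaser (1980), who used a different equation.
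- The estimate and the form of the sharp constant follow the theory of Golubev and Levit (1996) for analytic densities. We show that all passage laws obey a common analytic bound, and that they are locally as hard to estimate as the full analytic class.

The paper is organized as follows. Section 2 presents the model, the estimates and the hypotheses. Section 3 treats uniqueness, existence and the rate of convergence. Section 4 treats asymptotic normality and optimality. The lemmas are proved in Section 5.

## 2 First passage lifetimes with functional data

We put the state process on its natural scale, with the threshold at $0$. Let $0<\ell\le\infty$, and let $m$ be a Radon measure on $[0,\ell)$ with no atom at $0$. Let $B$ be a Brownian motion with generator $d^2/dy^2$, started at $x\in(0,\ell)$, with local times $L_t^y$ and hitting times $T_y$. The process with generator $\frac{d}{dm}\frac{d}{dy}$ is a time change of $B$, and it reaches $0$ at time

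$$X=\int L^y_{T_0}\,m(dy)\quad\text{if }T_0<T_\ell,\qquad X=\infty\quad\text{otherwise}.\tag{2}$$

Failure is certain if and only if $\ell=\infty$. We call a lifetime law *proper* if it has no mass at $\infty$.

We assume that $x\in\operatorname{supp}m$ and $m((0,x))>0$, and write $\mathcal D$ for the set of laws (2). It contains the passage time to an interior level of every regular diffusion without interior killing. It also contains those of birth and death chains, except from the state next to the threshold, where the hazard is known to be nonincreasing.

For a lifetime with distribution function $F$, we write $f=F'$, $S=1-F$ and $h=f/S$. Let $\psi$ solve

$$\psi(y,\lambda)=y-\lambda\int_{(0,y)}(y-v)\,\psi(v,\lambda)\,m(dv).$$

We use three classical facts. For the first two, see Kotani and Watanabe (1982) and Küchler and Salminen (1989). The third is due to Yamazato (1990).

**(F1)** We have $\psi(x,\lambda)=x\prod_i(1-\lambda/a_i)$, where $0<a_1<a_2<\cdots$ are the Dirichlet eigenvalues of $(0,x)$, with eigenfunctions $\psi(\cdot,a_i)$. There is at least one, and $\sum 1/a_i<\infty$. If there is only one, we set $a_2=\infty$. Moreover, $\lambda<a_1$ if and only if $\psi(\cdot,\lambda)>0$ on $(0,x]$.

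**(F2)** Let $\ell=\infty$. There is a measure $\rho$ on $(0,\infty)$, not depending on $x$, whose closed support $\Sigma\subset[0,\infty)$ is the spectrum of minus the generator of the absorbed process. The map $u\mapsto\int u\,\psi(\cdot,\lambda)\,dm$ is an isometry from $L^2(m)$ to $L^2(\rho)$. With absolute convergence,

$$f(t)=\int e^{-\lambda t}\psi(x,\lambda)\,\rho(d\lambda),\qquad t>0.$$

**(F3)** We have

$$X\overset{d}{=}\sum_i\frac{E_i}{a_i}+Y,\qquad \mathbb P(Y>t)=\int_{[0,\infty)}e^{-\lambda t}\mu(d\lambda),\tag{3}$$

where the $E_i$ are standard exponential, all terms are independent, and $\mu\neq\delta_0$ is a probability measure.

Let $\mathcal B\supset\mathcal D$ be the set of all laws of the form (3), with at least one $a_i$ and with $\sum1/a_i<\infty$. Each of them has $f>0$ on $(0,\infty)$.

### The functional kernel estimates

Let $(Z_i,X_i)_{1\le i\le n}$ be independent copies of $(Z,X)$, where $Z$ takes values in a semi-metric space $(\mathcal F,d)$. Fix $z\in\mathcal F$. Write $F^u$ for the law of $X$ given $Z=u$, and set

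$$\phi_z(r)=\mathbb P(d(Z,z)\le r),\qquad \nu_n=n\phi_z(h_K),\qquad k=\#\{i:d(Z_i,z)\le h_K\}.$$

Fix a compact interval $\mathcal S\subset(0,\infty)$ and a number $0<\varepsilon<\min\mathcal S$. Put $\tau(t)=\log(t-\varepsilon)$, with $\tau(t)=-\infty$ for $t\le\varepsilon$. Define

$$\kappa_\Omega(y)=\frac{\sin\Omega y}{\pi y}\,e^{-y^2},\qquad H(y)=\int_{-\infty}^y\kappa_\Omega,\qquad \Omega=\frac{1+\varepsilon}{\pi}\log k,$$

and

$$\widehat F(t)=\frac1k\sum_{i:\,d(Z_i,z)\le h_K}H\big(\tau(t)-\tau(X_i)\big),\qquad \widehat h=\frac{\widehat F'}{1-\widehat F}.$$

The estimate $\widehat\theta$ is the smallest maximizer of $\widehat h$ on $\mathcal S$. It is defined arbitrarily if $k<3$ or if $\widehat F\ge1$ somewhere on $\mathcal S$.

Our hypotheses are the following.

**(H1)** $\phi_z(r)>0$ for all $r>0$.

**(H2)** For every $u$, $F^u$ is a proper law in $\mathcal D$.

**(H3)** For some $L,b>0$ and every $u$, $\|F^u-F^z\|_\infty\le L\,d(u,z)^b$.

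**(H4)** The hazard $h^z$ attains its maximum over $(0,\infty)$ at a point $\theta=\theta(z)$ interior to $\mathcal S$.

**(H5)** $h_K\to0$ and $\nu_n\to\infty$.

**Remark 1** *The drift, the variance and the starting state may all depend on the curve $u$, and none of them is known. No condition is placed on derivatives of $F^u$. Neither uniqueness nor curvature of the maximum is assumed.*

## 3 The maximum of the conditional hazard function

The first two theorems concern a single passage law, so they apply to each $F^u$.

**Theorem 1** *Let $F\in\mathcal D$, or more generally $F\in\mathcal B$. The hazard $h$ is real analytic on $(0,\infty)$, and $h(0+)=0$. There is $\theta=\theta(F)\in(0,\infty]$ such that*

$$h'>0\ \text{ on }(0,\theta),\qquad h'<0\ \text{ on }(\theta,\infty).$$

*If $\theta<\infty$, then $h''(\theta)<0$.*

**Proof.** We use two lemmas.

**Lemma 1** *Let $\varepsilon>0$ and $0<\gamma<\pi/2$. There are $\varepsilon'>0$ and $A<\infty$, depending only on $\varepsilon$ and $\gamma$, with the following property. For every $F\in\mathcal B$, the function $G(\tau)=F(\varepsilon+e^\tau)$ extends analytically to the strip $|\operatorname{Im}\tau|\le\gamma$, where*

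$$|G|\le A\,F(\varepsilon')^{-A}.$$

*In particular $F$ is real analytic on $(0,\infty)$. If $F_j\to F$ pointwise, with $F_j,F\in\mathcal B$, then all derivatives converge locally uniformly on $(0,\infty)$.*

**Lemma 2** *Let $V$ be a lifetime in $(0,\infty]$ whose hazard $g$ is $C^1$ on $(0,\infty)$. Let $E$ be an independent standard exponential variable, and let $a>0$. Denote by $S$ and $h$ the survival function and the hazard of $V+E/a$, and put $Q(t)=e^{at}S(t)\,(g-h)(t)$. Then*

$$h(0+)=0,\qquad h<a,\qquad h'=(a-h)(g-h),\qquad Q'=e^{at}S\,g'.\tag{4}$$

Thus $h'$ has the sign of $Q$, $Q'$ has the sign of $g'$, and $\liminf_{t\to0}Q(t)\ge0$.

Call a continuous function *single-peaked* if it is nondecreasing on $(0,t_0)$ and nonincreasing on $(t_0,\infty)$, for some $t_0\in[0,\infty]$. This is quasi-concavity, so it passes to continuous pointwise limits.

The hazard of $Y$ in (3) is the mean of $\lambda$ under the probability proportional to $e^{-\lambda t}\mu(d\lambda)$. Its derivative is minus the corresponding variance. It is therefore either a positive constant or a function with strictly negative derivative.

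If $g$ is single-peaked in Lemma 2, then $Q$ is nonnegative on $(0,t_0)$ and nonincreasing afterwards. Hence $h$ is single-peaked. By induction, the hazard of $Y+\sum_{i\le N}E_i/a_i$ is single-peaked for each $N$. By Lemma 1, the same holds for every law in $\mathcal B$.

For the strict statements, write $X=V+E_1/a_1$, where either $V=Y$ or the law of $V$ is in $\mathcal B$. The hazard $g$ of $V$ is positive, analytic and single-peaked.

If $g$ is constant, then $Q$ is a positive constant and $\theta=\infty$. Otherwise $g'$ has isolated zeros, so $Q$ increases strictly on $(0,t_0)$ and decreases strictly on $(t_0,\infty)$. Also $Q>0$ near $0$. This follows from the strict increase if $t_0>0$, and from $g(0+)>0$ if $t_0=0$. So $Q$ is positive before some $\theta\in(0,\infty]$ and negative after it, and $\theta>t_0$ when $\theta$ is finite. This proves the assertion on $h'$ throughout $\mathcal B$.

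Finally, let $\theta<\infty$. By (4), $h''(\theta)=(a_1-h(\theta))\,g'(\theta)$. Since $\theta>t_0$, we have $g'(\theta)<0$. For $V\neq Y$ this is the assertion just proved, applied to $V$. For $V=Y$ it is the variance formula. $\square$

**Remark 2** *By Lemma 1 and the signs of $h'$, the map $\theta:\mathcal B\to(0,\infty]$ is continuous for pointwise convergence of distribution functions.*

*The risk over a window of any length $\Delta$ also has a single peak when $\theta<\infty$. Indeed, the derivative of $\mathbb P(X\le t+\Delta\mid X>t)$ has the sign of $h(t+\Delta)-h(t)$. This difference changes sign exactly once, at a point of $(\theta-\Delta,\theta)$.*

We now decide when $\theta$ is finite. For $\ell=\infty$, put

$$\lambda_1=\min\Sigma,\qquad \lambda_2=\inf(\Sigma\setminus\{\lambda_1\}),\qquad x^*=\inf\{y>0:\psi(y,\lambda_2)=0\}\in(0,\infty].$$

When the spectrum is discrete, $x^*$ is the node of the second eigenfunction.

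**Theorem 2** *Consider the passage time (2).*

*(i) If $\ell<\infty$, then $\theta<\infty$.*

*(ii) If $\ell=\infty$, then $h(t)\to\lambda_1$ as $t\to\infty$, and*

$$\theta<\infty\iff x<x^*.$$

*In particular, if $\lambda_2=\lambda_1$, then $\theta<\infty$ for every starting state.*

**Proof.** If $\ell<\infty$, then $\int_0^\infty h=-\log\mathbb P(X=\infty)$ is finite, so $h$ cannot be increasing.

Let $\ell=\infty$. We use the following principle.

**(P)** Suppose that a signed measure on $[0,\infty)$ has an absolutely convergent Laplace transform, and that its restriction to some $[0,c)$ is nonzero and of one sign. Then the transform has that sign for large $t$.

Indeed, for some $c'<c$, the part on $[0,c)$ is at least a constant times $e^{-c't}$ in absolute value. The remaining part is $O(e^{-ct})$.

**Lemma 3** *We have $\rho((0,a_1))>0$ and $\rho((a_1,a_2))>0$. In particular $\lambda_1<a_1$.*

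By (F1), $\psi(x,\cdot)$ is positive on $[0,a_1)$ and negative on $(a_1,a_2)$. Integrate (F2) over $(t,\infty)$, using Tonelli's theorem below $a_1$ and absolute convergence above. For every real $c$, this gives

$$S(t)\,(h(t)-c)=\int e^{-\lambda t}\,\frac{\lambda-c}{\lambda}\,\psi(x,\lambda)\,\rho(d\lambda).\tag{5}$$

By (P), this is eventually positive if $c<\lambda_1$, and eventually negative if $c>\lambda_1$. Hence $h\to\lambda_1$. Now take $c=\lambda_1$.

- If $\lambda_2<a_1$, the measure in (5) is nonnegative and nonzero on $[0,a_1)$. So $h$ eventually exceeds its limit, and cannot be increasing. Theorem 1 gives $\theta<\infty$.
- If $\lambda_2\ge a_1$, the measure vanishes on $[0,a_1]$. By Lemma 3 it is nonpositive and nonzero on $(a_1,a_2)$. So $h$ is eventually below its limit, and cannot be eventually decreasing. Theorem 1 gives $\theta=\infty$.

By (F1), $\lambda_2<a_1$ is equivalent to $x<x^*$. It holds whenever $\lambda_2=\lambda_1$, by Lemma 3. $\square$

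**Remark 3** *The criterion can be read in any coordinate. In the examples below the threshold is $0$.*

1. *Brownian motion with drift towards $0$ has no spectral gap, so there is always a peak. This recovers the inverse Gaussian case.*
2. *For Brownian motion reflected at $1$, the second eigenfunction is $\sin(3\pi y/2)$. There is a peak if and only if $x<2/3$.*
3. *For the Ornstein–Uhlenbeck process $d\xi=-\xi\,dt+\sqrt2\,dW$, the second eigenfunction is $y^3-3y$. There is a peak if and only if $x<\sqrt3$.*

**Remark 4** *The starting state must be fixed once the covariate is given; see also Steinsaltz and Evans (2004). Start a Brownian motion from $1$ or from a large $R$, with equal probabilities. Its hazard is of order $1$ at $t=1$, of order $R^{-3}\log^3R$ at $t=R^2/\log^2R$, and of order $R^{-2}$ at $t=R^2$. It is therefore not single-peaked.*

We turn to estimation. Fix a proper $F_0\in\mathcal D$ with $\theta(F_0)$ interior to $\mathcal S$. Let $\mathcal M_\delta$ be the set of families $(F^u)$ that satisfy (H2), satisfy (H3) with given $L$ and $b$, and have $\|F^z-F_0\|_\infty<\delta$.

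**Theorem 3** *Assume (H1)–(H5). With probability tending to one, $\widehat\theta$ is the only critical point of $\widehat h$ in $\mathcal S$. Moreover,*

$$\widehat\theta-\theta=O_{\mathbb P}\left(h_K^b\log^2\frac1{h_K}+\sqrt{\frac{\log^3\nu_n}{\nu_n}}\right).\tag{6}$$

*Both statements hold uniformly over $\mathcal M_\delta$ when $\delta$ is small.*

**Proof.** We need the following two lemmas.

**Lemma 4** *Let $F_0\in\mathcal B$ have $\theta(F_0)$ interior to $\mathcal S$. For small $\delta$, the following holds uniformly over $F\in\mathcal B$ with $\|F-F_0\|_\infty<\delta$, where $\theta=\theta(F)$.*

*The numbers $S(\theta)$, $f(\theta)$ and $|h''(\theta)|$ are bounded away from $0$ and $\infty$. If $\widetilde F$ is any function with $\|\widetilde F-F\|_{C^3(\mathcal S)}$ small enough, then $\widetilde h=\widetilde F'/(1-\widetilde F)$ has exactly one critical point $\widetilde\theta$ in $\mathcal S$, which is its maximizer. With $e_j=(\widetilde F-F)^{(j)}(\theta)$, as $\|\widetilde F-F\|_{C^3(\mathcal S)}\to0$,*

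$$\widetilde\theta-\theta=-\frac{e_2\,(1+o(1))}{S(\theta)h''(\theta)}+O(|e_0|+|e_1|),\tag{7}$$

$$\widetilde h(\widetilde\theta)-h(\theta)=\frac{e_1}{S(\theta)}+O\big(|e_0|+(\widetilde\theta-\theta)^2\big).\tag{8}$$

**Lemma 5** *Condition on $k$. For small $\delta$, the following holds uniformly over $\mathcal M_\delta$ as $k\to\infty$ and $h_K\to0$.*

*(a) For $0\le j\le3$,*

$$\sup_{\mathcal S}\big|(\mathbb E\widehat F-F^z)^{(j)}\big|\le C\Big(k^{-1/2}+h_K^b\log^j\frac1{h_K}\Big).$$

*Moreover, $\mathbb E\|\widehat F-\mathbb E\widehat F\|^2_{C^3(\mathcal S)}\le C\,\Omega^8/k$.*

*(b) We have $\operatorname{Var}\widehat F(\theta)=o(\Omega/k)$ and*

$$\operatorname{Var}\widehat F'(\theta)\sim\frac{f^z(\theta)\,\Omega}{\pi(\theta-\varepsilon)k},\qquad \operatorname{Var}\widehat F''(\theta)\sim\frac{f^z(\theta)\,\Omega^3}{3\pi(\theta-\varepsilon)^3k}.$$

*After centring and standardization, $(\widehat F'(\theta),\widehat F''(\theta))$ converges in law to a pair of independent standard normal variables.*

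The count $k$ is binomial with mean $\nu_n$, so $k/\nu_n\to1$ in probability. By Lemma 5(a), $\widehat F-F^z\to0$ in $C^3(\mathcal S)$ in probability. Hence Lemma 4 applies with $\widetilde F=\widehat F$. Inserting the biases and variances of Lemma 5 into (7) gives (6). For a single model, take $F_0=F^z$. $\square$

## 4 Asymptotic normality and optimality

For $F\in\mathcal B$ with $\varepsilon<\theta=\theta(F)<\infty$, put

$$\sigma_\varepsilon^2(F)=\frac{(1+\varepsilon)^3\,h(\theta)}{3\pi^4(\theta-\varepsilon)^3\,S(\theta)\,h''(\theta)^2},\qquad \varsigma_\varepsilon^2(F)=\frac{(1+\varepsilon)\,h(\theta)}{\pi^2(\theta-\varepsilon)\,S(\theta)}.$$

We also use the first formula with $\varepsilon=0$. Both quantities are continuous in $F$, by Lemma 1 and Remark 2. We add an undersmoothing hypothesis.

**(H6)** $\nu_nh_K^{2b}\log\nu_n\to0$.

**Theorem 4** *Under (H1)–(H6),*

$$\left(\sqrt{\frac{\nu_n}{\log^3\nu_n}}\;\frac{\widehat\theta-\theta}{\sigma_\varepsilon(F^z)},\ \ \sqrt{\frac{\nu_n}{\log\nu_n}}\;\frac{\widehat h(\widehat\theta)-h^z(\theta)}{\varsigma_\varepsilon(F^z)}\right)\longrightarrow N(0,I_2)$$

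*in law, uniformly over $\mathcal M_\delta$ for small $\delta$. The same holds when $\sigma_\varepsilon$ and $\varsigma_\varepsilon$ are computed from $\widehat F$ and $\widehat\theta$.*

**Proof.** By (H6), $h_K^b=\eta_n(\nu_n\log\nu_n)^{-1/2}$ with $\eta_n\to0$. Since $\eta_n\log^j(1/\eta_n)\to0$,

$$h_K^b\log^j(1/h_K)=o\big(\nu_n^{-1/2}\log^{j-1/2}\nu_n\big),\qquad j=0,1,2.$$

By Lemma 5, the biases of $e_1$ and $e_2$ are therefore negligible with respect to their standard deviations. The remainders in (7) and (8) are negligible too. Lemma 5(b) and the identity $f/S^2=h/S$ give the limit. The last assertion follows from convergence in $C^3(\mathcal S)$. $\square$

The variance $\sigma_\varepsilon^2$ decreases to $\sigma_0^2$ as $\varepsilon\to0$. We show that no estimate does better.

Consider $k$ independent observations from $F$, without covariate. For $c>0$, put

$$R_k(\delta)=\inf_T\ \sup_{F}\ \mathbb P_F\left(|T-\theta(F)|>c\,\sigma_0(F_0)\sqrt{\frac{\log^3k}{k}}\right).$$

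The infimum is over all estimates, and the supremum is over proper $F\in\mathcal D$ with $\|F-F_0\|_\infty<\delta$. Let $\Phi$ be the standard normal distribution function.

**Theorem 5** *For every proper $F_0\in\mathcal D$ with $\theta(F_0)<\infty$, and every $c>0$,*

$$\lim_{\delta\to0}\liminf_{k\to\infty}R_k(\delta)=\lim_{\delta\to0}\limsup_{k\to\infty}R_k(\delta)=2(1-\Phi(c)).$$

*The statement is unchanged if the supremum is restricted to passage times of diffusions $d\xi=s(\xi)\,dW$ with $s$ smooth and positive.*

**Proof.** For the upper bound, apply Theorem 4 with $Z\equiv z$ and $h_K\to0$ fast enough for (H6). Then let $\delta\to0$, and afterwards $\varepsilon\to0$.

The lower bound rests on two lemmas.

**Lemma 6** *Every proper law in $\mathcal B$ is a limit in total variation of passage laws of diffusions $d\xi=s(\xi)\,dW$ with $s$ smooth and positive.*

**Lemma 7** *Let $0<\eta<1$. Arbitrarily close to $F_0$ in $\|\cdot\|_\infty$, there is a proper $F_1\in\mathcal B$ with $\theta(F_1)<\infty$ and the following property. For each real $v$ and all large real $k$, there is a proper $F_{k,v}\in\mathcal B$ such that:*

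*(i) its density is $f_1(1+vq_k/\sqrt k)$, where $\int q_kf_1=0$, $\int q_k^2f_1=1$ and $\sup|q_k|=O(\sqrt{\log k})$;*

*(ii) $\|F_{k,v}-F_1\|_\infty\le C|v|/\sqrt{k\log k}$, with $C$ independent of $v$ and $k$;*

*(iii) $\theta(F_{k,v})-\theta(F_1)=(v+o(1))\,s_k$, where $s_k=(1-\eta)^{3/2}\sigma_0(F_1)\sqrt{\log^3k/k}$.*

By (i), the log-likelihood ratio of $F_{k,v}^{\otimes k}$ to $F_1^{\otimes k}$ is

$$v\,k^{-1/2}\sum_{i\le k} q_k(X_i)-v^2/2+o_{\mathbb P}(1),$$

and the normalized sum is asymptotically standard normal under $F_1$. Together with (iii), this allows us to apply the Hájek–Le Cam local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For any estimates $T_k$ and any $c'>0$, it gives

$$\sup_{I\subset\mathbb R\text{ finite}}\ \liminf_{k}\ \max_{v\in I}\ \mathbb P_{F_{k,v}}\big(|T_k-\theta(F_{k,v})|>c's_k\big)\ge2(1-\Phi(c')).$$

By Lemma 6 and Remark 2, each $F_{k,v}$ can be replaced by the passage law of a smooth diffusion, within $k^{-2}$ in total variation and with high risk point within $k^{-1}$. This changes the law of the sample by at most $1/k$ in total variation.

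If $\|F_1-F_0\|_\infty<\delta$, these laws are admissible for large $k$, by (ii). Hence $\liminf_kR_k(\delta)\ge2(1-\Phi(c'))$ whenever

$$c'(1-\eta)^{3/2}\sigma_0(F_1)>c\,\sigma_0(F_0).$$

Let $\eta\to0$, $F_1\to F_0$ and $c'\downarrow c$. $\square$

To state the optimal rate with a covariate, define

$$h_n=\inf\{r\in(0,1):n\phi_z(r)\,r^{2b}\log(1/r)\ge1\},\qquad r_n=h_n^b\log^2(1/h_n).$$

**Theorem 6** *Fix $L,b>0$, a law of $Z$ satisfying (H1), and a proper $F_0\in\mathcal D$ with $\theta(F_0)$ interior to $\mathcal S$. For small $\delta$, the minimax rate over $\mathcal M_\delta$ is $r_n$, in the following sense.*

*(i) With $h_K=h_n$, we have $\widehat\theta-\theta(z)=O_{\mathbb P}(r_n)$ uniformly over $\mathcal M_\delta$.*

*(ii) There is $c>0$ such that*

$$\liminf_n\ \inf_T\ \sup_{\mathcal M_\delta}\ \mathbb P\big(|T-\theta(z)|\ge c\,r_n\big)\ge\tfrac14.$$

**Proof.** By (H1), $0<h_n\to0$. Put $k_n=1/(h_n^{2b}\log(1/h_n))$. The definition of $h_n$ and the right-continuity of $\phi_z$ give

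$$n\,\mathbb P(d(Z,z)<h_n)\le k_n\le n\phi_z(h_n).$$

Moreover, $\sqrt{\log^3k_n/k_n}\asymp r_n$ and $(k_n\log k_n)^{-1/2}\asymp h_n^b$. Part (i) now follows from (6).

For (ii), apply Lemma 7 with $\eta=1/2$ and $k=k_n$. In the first model, let $F^u=F_1$ for all $u$. In the second, let $F^u=F_{k_n,v}$ when $d(u,z)<h_n$, and $F^u=F_1$ otherwise.

For a small fixed $v\in(0,1/2]$, both models satisfy (H3) with constant $L/2$, by Lemma 7(ii). Their high risk points differ by at least a constant times $r_n$. By Lemma 7(i), the Kullback–Leibler divergence between the two samples is at most

$$n\,\mathbb P(d(Z,z)<h_n)\,v^2/k_n\le1/4.$$

By Lemma 6, replace $F_1$ and $F_{k_n,v}$ by proper laws in $\mathcal D$, within $n^{-2}h_n^b$ in total variation and with high risk points within $o(r_n)$. Both models then belong to $\mathcal M_\delta$. By Pinsker's inequality, the two sample laws are at total variation distance less than $1/2$ for large $n$. Le Cam's two-point bound gives (ii). $\square$

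**Remark 5** *If $\phi_z(r)\asymp r^D$, then $r_n\asymp(n\log n)^{-b/(2b+D)}\log^2n$. The exponent of $n$ is $1/(2+D/b)$, against $1/(2+D/b_1+3/b_2)$ for the best choice of bandwidths in (1). If $\log(1/\phi_z(r))\asymp r^{-p}$, as for many Gaussian curves, then $r_n\asymp(\log n)^{-b/p}(\log\log n)^2$.*

*The two sets of hypotheses are not nested. Bound (1) assumes Hölder conditions on the conditional density and its derivative, while we assume the passage structure (H2).*

## 5 Proofs of technical lemmas

**Proof of Lemma 1.** Choose $\beta\in(\pi/2+\gamma,\pi)$. By (3), the Laplace transform

$$\mathcal L(s)=\mathbb Ee^{-sX}=\prod_i(1+s/a_i)^{-1}\int_{(0,\infty)}(1+s/\lambda)^{-1}\mu(d\lambda)$$

is analytic off $(-\infty,0]$.

Let $|\arg w|\le\beta$ and $y=\max(-\operatorname{Re}w,0)$. Then $|1+w|\ge\max(1-y,\sin\beta)$. Treating $y\le1/2$ and $y>1/2$ separately, we get $|1+w|^{-1}\le(1+y)^{A_0}$, with $A_0$ depending only on $\beta$. For $r\ge0$ we also have

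$$\prod_i(1+r/a_i)^{-1}\ge e^{-r\varepsilon'}F(\varepsilon').$$

Take $\varepsilon'=\varepsilon/(2A_0)$ and $M=F(\varepsilon')^{-A_0}/\sin\beta$. These bounds give

$$|e^{s\varepsilon/2}\mathcal L(s)|\le M\,e^{\varepsilon\max(\operatorname{Re}s,0)/2},\qquad|\arg s|\le\beta.\tag{9}$$

Let $\Gamma_R$ consist of the rays $\{\arg s=\pm\beta,\ |s|\ge R\}$ and the arc $\{|s|=R,\ |\arg s|\le\beta\}$. For real $w>0$, Laplace inversion, (9) and Jordan's lemma give

$$F(\varepsilon/2+w)=\frac1{2\pi i}\int_{\Gamma_R}e^{sw}\,e^{s\varepsilon/2}\mathcal L(s)\,\frac{ds}{s}.$$

The right side does not depend on $R$, and it is analytic for $|\arg w|<\beta-\pi/2$.

Let $|\arg w|\le\gamma$ and $|w|\ge\varepsilon/2$, and take $R=1/|w|$. On the rays, $|e^{sw}|\le e^{-c|s||w|}$ with $c=-\cos(\beta-\gamma)>0$. On the arc, $|e^{sw}e^{s\varepsilon/2}\mathcal L(s)|\le e^2M$. So the integral is bounded by $CM$. This covers $w=\varepsilon/2+e^\tau$ for $|\operatorname{Im}\tau|\le\gamma$, and proves the bound.

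If $F_j\to F$ pointwise, then $F_j(\varepsilon')$ stays away from $0$, and Vitali's theorem gives convergence of all derivatives on $(\varepsilon,\infty)$. Since $\varepsilon$ is arbitrary, the lemma follows. $\square$

**Proof of Lemma 2.** Let $f_V$ and $S_V$ be the density and the survival function of $V$. Then

$$S(t)-S_V(t)=\int_0^te^{-a(t-v)}f_V(v)\,dv,$$

and the density of $V+E/a$ is $a$ times this integral. Hence $a-h=aS_V/S$, which is positive and tends to $a$ as $t\to0$.

Taking logarithmic derivatives gives $h'=(a-h)(g-h)$. Since $(e^{at}S)'=(a-h)e^{at}S$, we obtain

$$Q'=e^{at}S\,\{(a-h)(g-h)+g'-h'\}=e^{at}S\,g'.\qquad\square$$

**Proof of Lemma 3.** Suppose first that $a_2<\infty$. Put $u_i=\psi(\cdot,a_i)\mathbf 1_{(0,x)}$ for $i=1,2$. Green's identity gives

$$(\lambda-a_i)\int u_i\,\psi(\cdot,\lambda)\,dm=c_i\,\psi(x,\lambda),\qquad c_i=\partial_y\psi(x-,a_i)\ne0.$$

The functions $u_1$ and $u_2$ are orthogonal in $L^2(m)$. By the isometry in (F2),

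$$\int\frac{\psi(x,\lambda)^2}{(\lambda-a_1)(\lambda-a_2)}\,\rho(d\lambda)=0,$$

where the integrand is $0$ at $a_1$ and $a_2$.

Outside $(a_1,a_2)$, the integrand is nonnegative, and it is positive wherever $\psi(x,\lambda)\neq0$. Since $f\not\equiv0$, the function $\psi(x,\cdot)$ does not vanish $\rho$-almost everywhere. Therefore $\rho((a_1,a_2))>0$.

If $a_2=\infty$ and $\rho((a_1,\infty))=0$, then (F2) makes $f$ nonincreasing. This contradicts $f(0+)=0$.

Finally, if $\rho((0,a_1))=0$, then (P) applied on $[0,a_2)$ makes $f$ eventually negative, which is impossible. $\square$

**Proof of Lemma 4.** By Theorem 1, there is a closed interval $J$ around $\theta(F_0)$, interior to $\mathcal S$, on which $h_0''<0$. On the rest of $\mathcal S$ and at the ends of $J$, the derivative $h_0'$ is positive on the left and negative on the right.

These are strict inequalities on compact sets. They persist, with uniform margins, in a $C^3(\mathcal S)$-neighbourhood of $F_0$. By Lemma 1, for small $\delta$ all the laws $F$ considered are as close to $F_0$ as we wish in $C^4(\mathcal S)$. This proves the bounds and the assertion on the critical point.

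By the mean value theorem, $\widetilde\theta-\theta=-\widetilde h'(\theta)/\widetilde h''(\theta^*)$ for some $\theta^*$ between $\theta$ and $\widetilde\theta$. The identity $h'=F''/(1-F)+h^2$ and the equality $h'(\theta)=0$ give

$$\widetilde h'(\theta)=e_2/S(\theta)+O(|e_0|+|e_1|).$$

Hence $\widetilde\theta-\theta\to0$ and $\widetilde h''(\theta^*)=h''(\theta)+o(1)$, which proves (7).

For (8), add the relations $\widetilde h(\widetilde\theta)-\widetilde h(\theta)=O((\widetilde\theta-\theta)^2)$ and $\widetilde h(\theta)-h(\theta)=e_1/S(\theta)+O(|e_0|)$. $\square$

**Proof of Lemma 5.** We first record three properties of $\kappa=\kappa_\Omega$ for large $\Omega$.

- Since $\kappa(y)=\pi^{-1}e^{-y^2}\int_0^\Omega\cos(\omega y)\,d\omega$,

$$|\kappa^{(j)}(y)|\le C_j\,\Omega^{j+1}e^{\Omega|\operatorname{Im}y|}e^{-(\operatorname{Re}y)^2/2},\qquad|\operatorname{Im}y|\le\pi/2.\tag{10}$$

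On the real line, $|\kappa(y)|\le e^{-y^2}\min(\Omega,1/|y|)$. Hence $\sup|H|=O(\log\Omega)$.

- Let $w$ be continuous, with $|w(y)|\le Ce^{C|y|}$. Then

$$\frac1\Omega\int\kappa^2w\to\frac{w(0)}\pi,\qquad\frac1{\Omega^2}\int\kappa\kappa'w\to0,\qquad\frac1{\Omega^3}\int\kappa'^2w\to\frac{w(0)}{3\pi}.\tag{11}$$

To see this, rescale $y$ by $\Omega$ and use dominated convergence. The function $\chi(y)=\sin y/(\pi y)$ satisfies $\int\chi^2=1/\pi$, $\int\chi\chi'=0$ and $\int\chi'^2=1/(3\pi)$. The limits are uniform over uniformly bounded and uniformly Lipschitz $w$.

- If $G$ is analytic and bounded by $M$ on $|\operatorname{Im}\tau|\le\gamma$, then on the real line

$$|G*\kappa-G|\le C_\gamma M e^{-\gamma\Omega}.\tag{12}$$

Indeed, write

$$G*\kappa(\tau)=\int G(\tau-y)\,e^{-y^2}\,\frac{e^{i\Omega y}-e^{-i\Omega y}}{2\pi iy}\,dy.$$

Move the whole integral to $\operatorname{Im}y=-\gamma$. Then move the term containing $e^{i\Omega y}$ to $\operatorname{Im}y=\gamma$. The residue at $0$ contributes $G(\tau)$, and each remaining integral is $O(Me^{-\gamma\Omega})$.

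*Part (a).* Given $k$, the selected lifetimes are independent with law $F_B=\mathbb E[F^Z\mid d(Z,z)\le h_K]$. Define $\widehat G$, $G_B$ and $G^z$ from $\widehat F$, $F_B$ and $F^z$ by the substitution $t=\varepsilon+e^\tau$. Then $\mathbb E\widehat G=G_B*\kappa$.

Put $\gamma=\pi/(2(1+\varepsilon))$, so that $e^{-\gamma\Omega}=k^{-1/2}$. Apply Lemma 1 with some $\gamma'\in(\gamma,\pi/2)$. By (H3), for small $\delta$ and $h_K$, we have $F^u(\varepsilon')\ge F_0(\varepsilon')/2$ throughout the ball. So $G_B$ and $G^z$ are uniformly bounded on the strip of half-width $\gamma'$.

By Cauchy's estimate, each of their derivatives is uniformly bounded on the strip of half-width $\gamma$. Applying (12) to $G_B^{(j)}$ gives

$$|(\mathbb E\widehat G-G_B)^{(j)}|\le Ck^{-1/2}.$$

On the real line, $|G_B-G^z|\le Lh_K^b$. By the three lines theorem, $|G_B-G^z|\le Ch_K^b$ for $|\operatorname{Im}\tau|\le1/\log(1/h_K)$. Cauchy's estimate then gives, on the real line,

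$$|(G_B-G^z)^{(j)}|\le Ch_K^b\log^j(1/h_K).$$

The change of variable is smooth on $\mathcal S$, so the bias bound follows.

By (10), the summands of $\widehat F^{(j)}$ are $O(\Omega^4)$ on $\mathcal S$ for $j\le4$. The second bound in (a) follows from the inequality $\sup_{\mathcal S}g^2\le C\int_{\mathcal S}(g^2+g'^2)$.

*Part (b).* We have $\operatorname{Var}\widehat F(\theta)=O(\log^2\Omega/k)$. Let $\tau_0=\log(\theta-\varepsilon)$.

The summands of $\widehat G'(\tau_0)$ and $\widehat G''(\tau_0)$ are $\kappa(\tau_0-\tau(X_i))$ and $\kappa'(\tau_0-\tau(X_i))$. Their means are $O(1)$. Their second moments are given by (11) with $w(y)=G_B'(\tau_0-y)$, and

$$w(0)=(\theta-\varepsilon)f^z(\theta)+o(1).$$

The summands are $O(\Omega^2)$, so Lindeberg's condition holds. It remains to use

$$\widehat F'(\theta)=e^{-\tau_0}\widehat G'(\tau_0),\qquad\widehat F''(\theta)=e^{-2\tau_0}(\widehat G''-\widehat G')(\tau_0).\qquad\square$$

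**Proof of Lemma 6.** By Lemma 1 and Scheffé's lemma, it is enough to approximate in the weak sense. We may therefore assume that (3) has finitely many terms $a_1,\dots,a_N$, and that

$$\mathcal L_Y(s)=\sum_{j=1}^r\frac{p_j\lambda_j}{\lambda_j+s},$$

with distinct $\lambda_j>0$ and with weights $p_j>0$ summing to one.

We first show, by Stieltjes' classical argument, that $Y$ is the time taken by a birth and death chain on $r$ states to step down from its lowest state. This is clear for $r=1$.

For $r\ge2$, the function $\mathcal L_Y$ has negative derivative between its poles, and it has $r-1$ simple zeros $-b_j$ there. So

$$\frac1{\mathcal L_Y(s)}=\frac s\alpha+c-\sum_j\frac{c_j}{s+b_j},\qquad \alpha,\ b_j,\ c_j>0.$$

Since $\mathcal L_Y(0)=1$, this can be written as

$$\mathcal L_Y=\frac{\alpha}{s+\alpha+\beta(1-\mathcal L_{Y'})},\qquad\beta=\alpha\sum_j\frac{c_j}{b_j},\qquad\mathcal L_{Y'}(s)=\frac\alpha\beta\sum_j\frac{c_j}{s+b_j}.$$

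Here $Y'$ is a mixture of $r-1$ exponential laws. The formula is the first step equation for a state with downward rate $\alpha$, upward rate $\beta$, and return time $Y'$ from the state above. The claim follows by induction.

Place these $r$ states above states $1,\dots,N$, and start from the lowest of them. Give state $i\le N$ downward rate $a_i$ and upward rate $\zeta$. As $\zeta\to0$, the passage time to $0$ converges in law to (3).

Each such chain has the form (2), with $\ell=\infty$ and with $m$ a finite sum of atoms. Replace each atom by a smooth bump of width $\zeta'$ and the same mass, and add $\zeta'\,dy$. The new measure has a smooth positive density $m'$, so the process is a diffusion with $s=\sqrt{2/m'}$. Since $y\mapsto L^y_{T_0}$ is continuous with compact support, the passage times (2) converge almost surely as $\zeta'\to0$. $\square$

**Proof of Lemma 7.** In the representation (3) of $F_0$, keep finitely many terms $a_1,\dots,a_N$. Replace $\mu$ by

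$$\mu_1=(1-\zeta)\mu+2\zeta(1+\lambda)^{-3}d\lambda.$$

With enough terms and small $\zeta>0$, the resulting law $F_1$ is as close to $F_0$ as required. By Remark 2, $\theta_1=\theta(F_1)$ is finite.

The new variable $Y$ has a decreasing density, bounded below by $c(1+t)^{-2}$. Hence $f_1(t)\ge c\min(t^N,t^{-2})$.

Take $\Omega=(1-\eta)\pi^{-1}\log k$ and $\kappa=\kappa_\Omega$. Define

$$\Delta(t)=-\frac{d}{dt}\,\kappa\big(\log(t/\theta_1)\big),\qquad I=\int_0^\infty\frac{\Delta^2}{f_1},\qquad F_{k,v}(t)=F_1(t)-\frac{v}{\sqrt{kI}}\,\kappa\big(\log(t/\theta_1)\big).$$

In the variable $y=\log(t/\theta_1)$, we have $1/(tf_1(t))\le Ce^{C|y|}$. So (11) gives

$$I\sim\frac{\Omega^3}{3\pi\,\theta_1f_1(\theta_1)}.$$

Set $q_k=\Delta/(f_1\sqrt I)$. Then (i) follows from (10), and (ii) follows from $\sup|\kappa|=\Omega/\pi$.

*Concerning membership of $\mathcal B$.* Put

$$w=\prod_{i\le N}\Big(1+\frac1{a_i}\frac{d}{dt}\Big)\Delta.$$

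The function $\Delta$ vanishes to all orders at $0$. So convolving $w$ with the densities of $E_1/a_1,\dots,E_N/a_N$ returns $\Delta$. Also $\int_0^\infty w=0$.

The function $w$ is analytic on $\{\operatorname{Re}t\ge0\}\setminus\{0\}$, where $|\operatorname{Im}\log t|\le\pi/2$. By (10), on this set

$$|w^{(j)}(t)|\le A_k\,e^{-\frac14\log^2|t/\theta_1|}\quad(j\le2),\qquad A_k=C\,\Omega^{N+4}e^{\pi\Omega/2}=C\,\Omega^{N+4}k^{(1-\eta)/2}.$$

Define the real function

$$p(\lambda)=\frac1{2\pi}\int_{\mathbb R} w(iy)\,e^{i\lambda y}\,dy.$$

Closing the contour to the right shows that $p(\lambda)=0$ for $\lambda\le0$. Fourier inversion gives

$$w(t)=\int_0^\infty e^{-\lambda t}p(\lambda)\,d\lambda$$

on the imaginary axis. Both sides are bounded and continuous on the closed half-plane and analytic inside, so the identity also holds for $t>0$.

Differentiation under the integral gives $|p'|\le CA_k$. Two integrations by parts give $\lambda^2|p(\lambda)|\le CA_k$. Since $p(0)=0$,

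$$|p(\lambda)|/\lambda\le CA_k(1+\lambda)^{-3}.$$

Because $\eta>0$, we have $A_k/\sqrt{kI}\to0$. Hence, for large $k$, the measure

$$\mu_1(d\lambda)+\frac v{\sqrt{kI}}\,\frac{p(\lambda)}{\lambda}\,d\lambda$$

is nonnegative. Its mass is one, since $\int p(\lambda)\lambda^{-1}d\lambda=\int w=0$. Using it as the mixing measure in (3) yields the density $f_1+v\Delta/\sqrt{kI}$. Thus $F_{k,v}$ is a proper law in $\mathcal B$.

*Concerning (iii).* By (10), $F_{k,v}\to F_1$ in $C^3$ on compact intervals of $(0,\infty)$. Apply (7) with $F=F_1$ and $\widetilde F=F_{k,v}$. Since $\kappa'(0)=0$ and $\kappa''(0)\sim-\Omega^3/(3\pi)$,

$$e_0=O\Big(\frac{\Omega}{\sqrt{kI}}\Big),\qquad e_1=0,\qquad e_2=(v+o(1))\,\frac{\Omega^3}{3\pi\theta_1^2\sqrt{kI}}=(v+o(1))\sqrt{\frac{f_1(\theta_1)\,\Omega^3}{3\pi\theta_1^3\,k}}.$$

Dividing $e_2$ by $S_1(\theta_1)\,|h_1''(\theta_1)|$ gives $(v+o(1))s_k$, which proves (iii). $\square$
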